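\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{question}[theorem]{\indent Question}
\newtheorem{EXAMPLE}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}
\newcommand{\E}{\mathbb{E}}

\title{Substring-free codes, source coding and a Kraft--McMillan theorem up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A code is substring-free if no codeword is a consecutive part of another. Such codes obey the Kraft inequality, but its converse fails for them. We define an explicit number $G$, computed from the number of codewords of each length, and prove that $G\le C_1$ is necessary and $G\le c_1$ is sufficient for a substring-free code to exist. Here $C_1,c_1>0$ are absolute constants. This holds for finite and infinite codes, over every finite alphabet with at least two symbols, and for permutations ordered by consecutive patterns. We deduce the least expected codeword length for every finite source, up to an absolute additive constant. For strings we give a closed formula and a polynomial-time construction of the same accuracy. Finally, suppose that a pattern-free permutation code uses at least half of the permutations of length $n$. For $Cm\ln^2m\le n\le m^2/C$, with $C$ a large constant, its largest possible density at length $m$ is $\exp(-\Theta(\sqrt n\ln(n/m)))$.
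\end{abstract}

\section{Introduction}
A stored word may be read from the wrong starting position, or the reading may stop early. The reader then sees a consecutive part of the word. Every such error is detectable precisely when no codeword is a consecutive part of another. Codes with this property are called substring-free, or infix, codes, see for example~\cite{ito}. In the rank modulation scheme for flash memories~\cite{jiang}, a block of cells stores a permutation, and a run of adjacent cells reveals only the relative order of its entries. The corresponding requirement is that no codeword be a consecutive pattern of another.

Source coding with prefix-free codes rests on the fact that one inequality describes the possible codeword lengths~\cite{kraft,mcmillan}. Visk and Riet~\cite{vr} proved Kraft-type inequalities for several other containment orders on strings and permutations. They showed that the converse fails for substrings, subsequences, consecutive patterns and patterns, and asked for an analogue of Huffman coding for such codes.

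If only prefixes and suffixes are excluded, a Kraft sum of at most $1/2$ guarantees a code~\cite{abk}. For subsequences there are exact shadow theorems~\cite{dd,shaw}, and we do not treat that order. For substrings, one can count the strings avoiding a given code~\cite{go}, and there is a sharp inequality for overlaps between two sets of strings of equal length~\cite{zakharov}. We know of no earlier description of the possible codeword lengths, even up to a constant factor.

Our main result is such a description, for strings and for consecutive patterns. We replace the Kraft number by a \emph{marker number}. It is at most an absolute constant for every substring-free code (Theorem~\ref{necessary}), and a code exists whenever it is at most a smaller absolute constant (Theorem~\ref{sufficient}). There is no restriction on the number of codewords or on the spread of their lengths. The two constants differ, so the criterion is not exact.

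A source coding theorem follows in both settings (Theorem~\ref{source}). For strings over $r$ symbols, and any finite source with probabilities $p_i$ and $r$-ary entropy $H$, the least expected length is
$$H+\log_r(1+H)-\sum_i p_i\log_r\Bigl(1+\log_r\frac1{p_i}\Bigr)+O(1).$$
A code within an additive constant of the optimum can be built in polynomial time (Theorem~\ref{formula}). For substring-free strings, this answers the question of Visk and Riet up to that constant.

Patterns that need not be consecutive behave very differently. For these we solve a problem with two codeword lengths $m$ and $n$, in the range $Cm\ln^2m\le n\le m^2/C$, up to a constant factor in the exponent (Theorem~\ref{pattern}).

\section{Notation}
Write $[n]:=\{1,\dots,n\}$, let $\#S$ be the size of a set $S$, and let $\mathbb S_\ell$ be the set of permutations of $[\ell]$. The \emph{pattern} of a sequence of $\ell$ distinct reals is the member of $\mathbb S_\ell$ with the same relative order. All constants, including those in $O(1)$, are absolute. In particular they do not depend on the alphabet. We make no attempt to optimise them.

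We treat two graded posets $P=\bigcup_{\ell\ge1}P^{(\ell)}$ together.
\begin{itemize}
\item \emph{Strings.} Here $P^{(\ell)}=\{0,\dots,r-1\}^\ell$ with $r\ge2$, and $u\le v$ if $u$ is a block of consecutive symbols of $v$.
\item \emph{Permutations.} Here $P^{(\ell)}=\mathbb S_\ell$, and $u\le v$ if $u$ is the pattern of a block of consecutive entries of $v$.
\end{itemize}
An element $u\in P^{(\ell)}$ is a \emph{word} of length $|u|=\ell$. If $u\le v$, we say that $v$ \emph{contains} $u$. Put $b_\ell:=\#P^{(\ell)}$, which is $r^\ell$ or $\ell!$, and $b_0:=1$. In both cases $b_{\ell+1}\ge2b_\ell$ for $\ell\ge1$.

Let $X_1,X_2,\dots$ be independent and uniform, on the alphabet for strings and on $[0,1]$ for permutations. For an interval $I$ of positive integers, let $W_I$ be the string $(X_i)_{i\in I}$ or its pattern, respectively. Then $W_I$ is uniform on its level, and disjoint intervals give independent words. The words contained in $W_I$ are the $W_J$ with $J$ a subinterval of $I$.

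A word \emph{avoids} $F\subseteq P$ if it contains no member of $F$. Let $q_n(F)$ be the probability that $W_{[n]}$ avoids $F$, with $q_0(F):=1$. By independence,
\begin{equation}\label{submult}
q_{n+n'}(F)\le q_n(F)\,q_{n'}(F).
\end{equation}

\section{Codes and their parameter sequences}
A \emph{code} assigns distinct words to the symbols of a source, and we identify it with its set $A\subseteq P$ of codewords. It may be infinite, and codeword lengths are not bounded in advance. It is \emph{substring-free} if $A$ is an antichain of $P$. For permutations this property is called substring-pattern-freeness in~\cite{vr}.

The \emph{parameter sequence} of $A$ is $a=(a_1,a_2,\dots)$, where $a_\ell:=\#(A\cap P^{(\ell)})$. For any sequence $a$ of non-negative integers, define the \emph{densities} and the \emph{Kraft number} by
$$\alpha_\ell:=a_\ell/b_\ell,\qquad K(a):=\sum_{\ell\ge1}\alpha_\ell .$$
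We recall the classical theorem, see also~\cite{cover} (Ch.~5), and what is known to remain of it here.

\begin{proposition}[\cite{kraft,mcmillan}]\label{classical}
A prefix-free code of strings with parameter sequence $a$ exists if and only if $K(a)\le1$.
\end{proposition}

\begin{proposition}[\cite{vr}]
For strings and for permutations, every substring-free code has $K(a)\le1$, but some sequences with $K(a)\le1$ belong to no substring-free code.
\end{proposition}

\begin{question}\label{which}
Which sequences are parameter sequences of substring-free codes?
\end{question}

\section{A Kraft-type inequality for substring-free codes}

\subsection{The marker number}
For $0<\theta\le1$ and $\ell\ge1$ put
\begin{align*}
k(\theta)&:=\max\{k\ge0\mid b_k\le1/\theta\},\\
d_\theta(\ell)&:=\max\{1,\ \ell-k(\theta)\},\\
M_\theta(\ell)&:=b_\ell\cdot\theta\, d_\theta(\ell)\,e^{-\theta\ell}.
\end{align*}
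These have an informal meaning. A marker which occurs with probability $\theta$ at a given position needs about $k(\theta)$ symbols. A word of length $\ell$ has about $d_\theta(\ell)$ places for it, and $M_\theta(\ell)$ is the Poisson estimate for the number of words containing it exactly once.

\begin{definition}
The \emph{marker number} of a sequence $a$ is
$$G(a):=\inf_{0<\theta\le1/4}\ \sum_{\ell\ge1}\frac{a_\ell}{M_\theta(\ell)} .$$
\end{definition}

We record three estimates. Write $k=k(\theta)$. Since $b_{k+1}>1/\theta$ and later levels at least double,
\begin{equation}\label{growth}
b_j>2^{j-k-1}/\theta\qquad(j>k).
\end{equation}
Since $b_k\ge\max\{k,2^{k-1}\}$,
\begin{equation}\label{ksmall}
k\le1/\theta,\qquad k\le1+\log_2(1/\theta).
\end{equation}
If $t\ge0$ is an integer and $2^{-t}\theta\le\theta'\le1$, then (\ref{growth}) gives $k(\theta')\le k+t$, and so
\begin{equation}\label{rescale}
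d_\theta(\ell)\le(t+1)\,d_{\theta'}(\ell).
\end{equation}

\subsection{The inequality}

\begin{theorem}\label{necessary}
There is an absolute constant $C_1$ such that the parameter sequence $a$ of every substring-free code, of strings or of permutations, satisfies $G(a)\le C_1$.
\end{theorem}

We shall take $1/\theta$ proportional to the length at which a random word first has a fixed positive chance of containing a codeword. The difficulty is that occurrences of short codewords can come in clusters, which may mix many lengths. The first lemma limits the correlation between two overlapping occurrences. Its count of interleavings is of the kind used in~\cite{perarnau}. Put
$$\varepsilon_s:=\max\Bigl\{2^{-3s/4},\ \frac{3^s}{\sqrt{s!}}\Bigr\},\qquad B:=\sum_{s\ge1}\varepsilon_s<\infty .$$

\begin{lemma}\label{overlap}
Let $0<\theta\le1$, let $I,J$ be intersecting intervals of lengths $\ell\le\ell'$, and put $d=d_\theta(\ell)$, $d'=d_\theta(\ell')$. If $s:=\#(I\setminus J)>4\sqrt{dd'}$, then for all $u\in P^{(\ell)}$ and $v\in P^{(\ell')}$,
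$$\Pr(W_I=u\mid W_J=v)\le\frac{\varepsilon_s}{\theta b_\ell}.$$
\end{lemma}

\begin{proof}
Call the conditional probability $\pi$, and let $k=k(\theta)$. We have $\theta b_\ell\le b_\ell/b_k$ and $s>4d$. For strings, $\pi\le r^{-s}$, so $\theta b_\ell\pi\le r^{d-s}\le2^{-3s/4}$.

For permutations, let $s':=\#(J\setminus I)=s+\ell'-\ell$. A linear order on $I\cup J$ is determined by its restrictions to $I$, to $J$ and to their symmetric difference. Given $u$ and $v$, the third restriction interleaves two known chains of sizes $s$ and $s'$. Hence
\begin{equation}\label{interleave}
\pi\le\binom{s+s'}{s}\frac{\ell'!}{(\ell'+s)!}\le\frac1{s!},
\end{equation}
where the second step uses $s'\le\ell'$. This suffices if $\ell\le k$, since then $\theta b_\ell\le1$.

Suppose $\ell>k$. Then $\ell'-\ell\le d'\le\ell'$, and so $(s+s')/s\le2+d'/s\le3\sqrt{\ell'}$. The binomial coefficient in (\ref{interleave}) is therefore at most $(3e\sqrt{\ell'})^s$, which gives $\pi\le9^s(\ell')^{-s/2}$. The geometric mean of our two bounds yields
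$$\pi\le3^s(s!)^{-1/2}(\ell')^{-s/4}.$$
Finally, $\theta b_\ell\le\ell!/k!\le\ell^{d}\le(\ell')^{s/4}$.
\end{proof}

Put $\delta:=1/(34+4B)$.

\begin{lemma}\label{second}
Let $A$ be a substring-free code and $n\ge1$. If
$$\mu:=n\sum_{\ell\le n}\frac{\alpha_\ell}{d_{1/n}(\ell)}\ge1,$$
then $q_{2n}(A)\le1-\delta$.
\end{lemma}

\begin{proof}
Call an interval $I$ an \emph{occurrence} if its left end lies in $[n]$, its length is at most $n$, and $W_I\in A$. Give it weight $1/d_{1/n}(\#I)$, and let $Z$ be the total weight of the occurrences. Then $\E Z=\mu$. As $A$ is an antichain, no occurrence lies inside another. Thus distinct occurrences have distinct left ends and distinct right ends.

Expand $Z^2$ over ordered pairs $(I,J)$ of occurrences. The pairs with $I=J$ contribute at most $Z$. Disjoint pairs contribute at most $\mu^2$ in expectation. The rest contribute at most twice as much as the distinct intersecting pairs with $\#I\le\#J$. For these we use the notation of Lemma~\ref{overlap}, with $\theta=1/n$. Here $s\ge1$, and $I\setminus J$ is an initial or a final part of $I$.

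First take the pairs with $s\le4\sqrt{dd'}$, and count them from the shorter interval. Given $I$ and $s$, either $J$ starts at $\min I+s$ or it ends at $\max I-s$. So at most two occurrences $J$ are possible. Each has weight $1/d'\le\min\{1/d,16d/s^2\}$, and
$$\sum_{s\ge1}\min\Bigl\{\frac1d,\frac{16d}{s^2}\Bigr\}\le4+\sum_{s>4d}\frac{16d}{s^2}\le8 .$$
These pairs contribute at most $16Z$.

Next take the pairs with $s>4\sqrt{dd'}$, and count them from the longer interval. Given $J$, $\ell$ and $s$, at most two intervals $I$ are possible. By Lemma~\ref{overlap}, each is an occurrence with probability at most $n\alpha_\ell\varepsilon_s$, whatever the value of $W_J$. The expected contribution of these pairs is at most
$$\mu\sum_{\ell\le n}\sum_{s\ge1}\frac{2n\alpha_\ell\varepsilon_s}{d_{1/n}(\ell)}=2B\mu^2 .$$

Altogether $\E Z^2\le33\mu+(1+4B)\mu^2\le\mu^2/\delta$. The Cauchy--Schwarz inequality gives $\Pr(Z>0)\ge\delta$, and every occurrence lies in $[2n]$.
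\end{proof}

\begin{proof}[Proof of Theorem~\ref{necessary}]
We may assume that the code $A$ is non-empty. By (\ref{submult}) there is then a least $n\ge1$ with $q_{2n}(A)\le1-\delta$. Let $t$ be the least integer with $2^{-t}\le\delta/8$, and put $\theta:=2^{-t}/n\le1/4$.

Consider the lengths $\ell<n$, if there are any, and let $\eta=1/(n-1)$. By Lemma~\ref{second} and the minimality of $n$, we have $\sum_{\ell<n}\alpha_\ell/d_\eta(\ell)<\eta$. Since $\theta\ge2^{-t-1}\eta$, inequality (\ref{rescale}) gives
\begin{equation}\label{short}
\sum_{\ell<n}\frac{a_\ell}{M_\theta(\ell)}\le\frac{e(t+2)\eta}{\theta}\le e(t+2)2^{t+1}.
\end{equation}

Now consider $\ell\ge n$. By (\ref{ksmall}), $d_{1/n}(n)\ge\max\{1,n-1-\log_2n\}\ge n/4$. So (\ref{rescale}) gives
$$\theta\, d_\theta(\ell)\ge\frac{2^{-t}}{4(t+1)} .$$
For an integer $x\ge0$, the events $W_{[\ell]}\in A$ with $\ell>x$ are disjoint, and each forces $W_{[x]}$ to avoid $A$. Hence $\sum_{\ell>x}\alpha_\ell\le q_x(A)$, which is at most $e^{-\delta j}$ for $x=2nj$. Grouping the lengths into the ranges $2nj<\ell\le2n(j+1)$, and using $2n\theta\le\delta/4$, we get
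\begin{equation}\label{long}
\sum_{\ell\ge n}\frac{a_\ell}{M_\theta(\ell)}\le4(t+1)2^t\sum_{j\ge0}e^{-\delta j+\delta(j+1)/4}.
\end{equation}
The right sides of (\ref{short}) and (\ref{long}) are absolute constants.
\end{proof}

\section{The converse theorem}
Together with Theorem~\ref{necessary}, the next result answers Question~\ref{which} up to a constant factor.

\begin{theorem}\label{sufficient}
There is an absolute constant $c_1>0$ such that, for strings and for permutations, every sequence $a$ of non-negative integers with $G(a)\le c_1$ is the parameter sequence of a substring-free code.
\end{theorem}

Reserved markers go back to Gilbert~\cite{gilbert}. We let a marker move freely within the word, as Feldmann, Monien, Mysliwietz and Tsch\"oke~\cite{fmmt} did to find small cuts in de Bruijn graphs. Our first lemma is the counting argument of Golod and Shafarevich~\cite{gs}, see also~\cite{miller}.

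\begin{lemma}\label{avoid}
If $\beta>0$ and $\sum_{u\in F}e^{\beta|u|}/b_{|u|}\le\beta$, then $q_n(F)\ge e^{-\beta n}$ for all $n$.
\end{lemma}

\begin{proof}
Write $q_n=q_n(F)$. We show $q_n\ge e^{-\beta}q_{n-1}$ by induction. If $W_{[n-1]}$ avoids $F$ and $W_{[n]}$ does not, then some $u\in F$ occupies the last $|u|$ positions, and the earlier positions avoid $F$. So
$$q_{n-1}-q_n\le\sum_{u\in F,\,|u|\le n}\frac{q_{n-|u|}}{b_{|u|}}\le q_{n-1}\sum_{u\in F}\frac{e^{\beta(|u|-1)}}{b_{|u|}} .$$
The last sum is at most $\beta e^{-\beta}\le1-e^{-\beta}$.
\end{proof}

\begin{lemma}\label{repeat}
If $I\ne J$ are intervals of length $j$, then $\Pr(W_I=W_J)\le2^{-\lfloor j/2\rfloor}$.
\end{lemma}

\begin{proof}
We may take $I=[j]$ and $J=I+g$ with $g\ge1$. Reveal the $X_i$ from left to right. For strings, each symbol in $J$ must equal an earlier one, so the probability is $r^{-j}$. For permutations with $g=1$, the sequence $X_1,\dots,X_{j+1}$ must be monotone, which has probability $2/(j+1)!\le2^{-\lfloor j/2\rfloor}$. If $g\ge2$, then for each odd $i<j$ the new pair $(X_{i+g},X_{i+g+1})$ must be ordered like the known pair $(X_i,X_{i+1})$. Each of these events has conditional probability $1/2$.
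\end{proof}

\begin{proof}[Proof of Theorem~\ref{sufficient}]
Fix an integer $D\ge8$ so large that
\begin{gather}
\ell^2\,2^{1-\ell/4}\le\tfrac12e^{-\ell/16}\quad\text{for all }\ell\ge D,\label{D1}\\
\sum_{d\ge D}2^{1-d/2}e^{1/4+d/16}\le\tfrac18,\label{D2}
\end{gather}
and put $c_1:=1/(16D)$. Choose $\theta\le1/4$ such that the numbers $g_\ell:=a_\ell/M_\theta(\ell)$ have sum at most $2c_1$. Let $k=k(\theta)$ and $\beta=\theta/4\le1/16$. Since $d_\theta(\ell)\le\ell$,
\begin{equation}\label{room}
\alpha_\ell e^{\beta\ell}\le g_\ell\,\theta\ell\, e^{-3\theta\ell/4}\le g_\ell\le1/4 .
\end{equation}

We go through the lengths with $a_\ell>0$ in increasing order, keeping a set $F$ of markers, at first empty. At length $\ell$ we choose $a_\ell$ codewords avoiding $F$, and then enlarge $F$ so that each of them contains a marker. A later codeword avoids these markers, so it contains no earlier codeword. Thus the result is substring-free.

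Give a marker $u$ the weight $e^{\beta|u|}/b_{|u|}$. Suppose that $F$ has weight at most $\beta$ when we reach length $\ell$. By Lemma~\ref{avoid}, at least $e^{-\beta\ell}b_\ell$ words of this length avoid $F$. Let $d=d_\theta(\ell)$.

If $d<D$, choose any $a_\ell$ of these words, as (\ref{room}) allows, and make them markers themselves. This adds weight $\alpha_\ell e^{\beta\ell}\le D\theta g_\ell$.

If $d\ge D$, then $\ell=k+d$. Put $t=\lfloor d/2\rfloor$ and $j=\ell-t\ge\ell/2$. Call a word of length $\ell$ \emph{good} if it avoids $F$ and its $t+1$ blocks of length $j$ give distinct words. By Lemma~\ref{repeat} and (\ref{D1}), at least $\frac12e^{-\beta\ell}b_\ell$ words are good.

Let $x:=4\alpha_\ell e^{\beta\ell}\le1$, and draw $\lceil xb_j/(t+1)\rceil$ words of length $j$ independently and uniformly. A given good word contains a drawn word with probability at least $1-e^{-x}\ge x/2$. So for some outcome at least $\frac x4e^{-\beta\ell}b_\ell=a_\ell$ good words do so. Take $a_\ell$ of them as codewords, and add the drawn words to $F$. Since $t+1\ge d/2$, the added weight is at most
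$$\frac{8\alpha_\ell e^{2\beta\ell}}{d}+\frac{e^{\beta\ell}}{b_j}\le8\theta g_\ell+\theta\,2^{1-d/2}e^{1/4+d/16}.$$
For the last term we used (\ref{growth}) with $j-k\ge d/2$, and $\beta\ell=\beta k+\beta d\le1/4+d/16$, which follows from (\ref{ksmall}).

Different lengths in the second case have different values of $d$. By (\ref{D2}), the weight added in all steps so far is at most $2c_1D\theta+\theta/8=\beta$. Hence the construction can always continue.
\end{proof}

As a first consequence, we find how small the Kraft number has to be to guarantee a code. No positive constant suffices for all ranges of lengths.

\begin{corollary}
Let $4\le m<n\le b_{\lfloor m/2\rfloor}$, $\lambda=n/m$ and $\gamma=\ln(e\lambda)/\lambda$. Among the sequences supported on $\{m,\dots,n\}$, all those with $K(a)\le c_1\gamma/(2e)$ belong to substring-free codes, and one with $K(a)\le5\gamma$ does not.
\end{corollary}

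\begin{proof}
Take $\theta=\gamma/m$, so that $1/n\le\theta\le1/m$. Then $k(\theta)\le m/2$, and $d_\theta(\ell)\ge\ell/2$ for $\ell\ge m$. The convex function $e^{\theta\ell}/(\theta\ell)$ is at most $e/\gamma$ at $\ell=m$ and at $\ell=n$. So $G(a)\le2eK(a)/\gamma$, and Theorem~\ref{sufficient} applies.

For the second claim, use only the two lengths $m,n$, with $a_m=\lceil2\gamma b_m\rceil$ and $a_n=\lceil b_n/\lambda\rceil$. Then $K(a)\le2\gamma+3/\lambda\le5\gamma$. By (\ref{submult}), a code would satisfy $\alpha_n\le(1-\alpha_m)^{\lfloor\lambda\rfloor}\le e^{-\gamma\lambda}<1/\lambda$, a contradiction.
\end{proof}

\section{Source coding}
Consider a finite source with probabilities $p_i>0$. Let $L^*$ be the least value of $\sum_ip_i\ell_i$ over substring-free codes, where $\ell_i$ is the length of the $i$th codeword. For $0<\theta\le1/4$ define
$$\ell_\theta(p):=\min\{\ell\ge1\mid M_\theta(\ell)\ge1/p\}$$
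and $L_\theta:=\sum_ip_i\ell_\theta(p_i)$. The numbers $\ell_\theta(p_i)$ play the part of the Shannon code lengths.

\begin{theorem}\label{source}
For strings and for permutations, every finite source has
$$L^*=\inf_{0<\theta\le1/4}L_\theta+O(1).$$
\end{theorem}

\begin{proof}
Since $2e^{-1/4}>3/2$, we have $M_\theta(\ell+1)\ge\frac32M_\theta(\ell)$. Fix an integer $t$ with $(2/3)^t\le c_1$. The lengths $\ell_\theta(p_i)+t$ have marker number at most $(2/3)^t\sum_ip_i\le c_1$. So $L^*\le L_\theta+t$ by Theorem~\ref{sufficient}.

Conversely, take an optimal code. By Theorem~\ref{necessary}, some $\theta$ has $\sum_i1/M_\theta(\ell_i)\le2C_1$. If $x_i:=\ell_\theta(p_i)-\ell_i\ge1$, then
$$(3/2)^{x_i-1}M_\theta(\ell_i)\le M_\theta(\ell_\theta(p_i)-1)<1/p_i .$$
As $x(2/3)^{x-1}\le2$ for $x\ge1$, it follows that $p_ix_i\le2/M_\theta(\ell_i)$. This also holds when $x_i\le0$. Summing gives $L_\theta-L^*\le4C_1$.
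\end{proof}

For strings the infimum can be evaluated. In the rest of this section $\log$ has base $r$. Put $h_i:=\log(1/p_i)$, $H:=\sum_ip_ih_i$ and
$$R:=\log(1+H)-\sum_ip_i\log(1+h_i).$$
Thus $R\ge0$ is the logarithm of the ratio of the arithmetic mean of $1+h_i$ to its geometric mean.

\begin{theorem}\label{formula}
For strings over $r\ge2$ symbols, every finite source has
$$L^*=H+R+O(1).$$
For fixed $r$ and rational probabilities, a substring-free code of expected length $L^*+O(1)$ can be computed in time polynomial in the size of the input.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $\theta\le1/4$, and put $\kappa=\log(1/\theta)$ and $\tau=\theta/\ln r$. Then $k(\theta)=\lfloor\kappa\rfloor$. We have $\log M_\theta(1)\le1$, and $\log M_\theta$ grows by at most $2$ at each step. So $\ell=\ell_\theta(p_i)$ and $d=d_\theta(\ell)$ satisfy
\begin{equation}\label{sandwich}
h_i\le\ell-\kappa+\log d-\tau\ell\le h_i+2 .
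\end{equation}
The right inequality gives $d\le h_i+3+\tau\ell\le4(1+h_i)(1+\tau\ell/4)$, whence
$$\log d\le\log(1+h_i)+2+\tau\ell/2 .$$
Inserting this in the left inequality of (\ref{sandwich}) and averaging, we get
$$L_\theta\ge H-\sum_ip_i\log(1+h_i)+\kappa+\frac{\tau L_\theta}2-2 .$$
The inequality $x/2\ge\ln x$ at $x=\theta L_\theta$ gives $\kappa+\tau L_\theta/2\ge\log L_\theta$. Also $M_\theta(\ell)\le r^\ell$, so $L_\theta\ge\max\{1,H\}\ge(1+H)/2$. Hence $L_\theta\ge H+R-3$, and Theorem~\ref{source} gives the lower bound.

\emph{Construction.} Put symbol $i$ in group $j=\lceil h_i\rceil$. If group $j$ has $n_j\ge1$ symbols and total probability $w_j$, then
$$w_jr^{j-1}\le n_j\le w_jr^j .$$
By Proposition~\ref{classical}, choose prefix-free headers $u_j$ of lengths $\lceil\log(1/w_j)\rceil$. If there is only one group, its header is empty. Let $t_j\ge0$ be least with $(t_j+1)r^{t_j}\ge n_j$. Give the symbols $i$ of group $j$ distinct pairs $(x_i,y_i)$ of possibly empty strings with $|x_i|+|y_i|=t_j$, and put $z_i:=u_jy_i$.

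By minimality, $(t_j+1)r^{t_j}\le2rn_j$, so
$$|x_i|+|z_i|\le j+3-\log(1+t_j).$$
If $w_j\ge r^{-j/2}$, then $r^{2t_j}\ge n_j\ge r^{j/2-1}$, and therefore $1+h_i\le4(1+t_j)$. The other groups contribute at most $\sum_j2^{-j/2}\log_2(1+j)=O(1)$ to $\sum_ip_i\log(1+h_i)$. It follows that $T:=\sum_ip_i(|x_i|+|z_i|)$ satisfies
\begin{equation}\label{payload}
T\le H-\sum_ip_i\log(1+h_i)+O(1).
\end{equation}

Let $k=\lceil\log(1+H)\rceil+2$, and fix a mask $\xi_1\xi_2\ldots$ of symbols. For a string $y$, form $\widehat y$ by the usual symbol stuffing. That is, add the mask modulo $r$, and then insert a $1$ after each position which ends $k-1$ consecutive zeros of the masked string. The string $\widehat y$ does not contain $0^k$. A reader going from left to right can recognise the inserted symbols. So if $\widehat y$ is a prefix of $\widehat{y'}$, then $y$ is a prefix of $y'$. The codeword of symbol $i$ is
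$$\operatorname{rev}(\widehat{x_i})\;1\,0^k\,1\;\widehat{z_i},$$
where $\operatorname{rev}$ reverses a string.

Each codeword contains $0^k$ exactly once. If codeword $i$ is contained in codeword $i'$, these two occurrences are aligned. Then $x_i$ is a prefix of $x_{i'}$, and $z_i$ is a prefix of $z_{i'}$. The headers must agree, so $|x_i|+|z_i|=|x_{i'}|+|z_{i'}|$, and hence $i=i'$. Thus the code is substring-free.

For a uniformly random mask, the mean number of inserted symbols, averaged over the source, is at most $r^{1-k}T=O(1)$. This mean is a weighted sum of probabilities of polynomially many events, each prescribing $k-1$ mask symbols. The method of conditional expectations therefore finds a mask which is at least as good in polynomial time. The expected length is then at most $T+k+O(1)\le H+R+O(1)$, by (\ref{payload}).
\end{proof}

\begin{example}
Let one symbol have probability $1/2$, and let $r^n$ others share the rest equally. Then $L^*=H+\frac12\log n+O(1)$, whereas a Huffman code has expected length below $H+1$. On the other hand, for blocks of a fixed memoryless source of positive entropy, the law of large numbers gives $R\to0$ as the block length grows. There the redundancy stays bounded.
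\end{example}

\section{Failure of the converse for pattern-free codes}
A permutation code is \emph{pattern-free} if no codeword is the pattern of a subsequence, consecutive or not, of another. Consider two lengths $m<n$ in the range of the next theorem. For the substring order, Theorem~\ref{sufficient} with $\theta=1/n$ allows a constant density at length $n$ together with a density of order $m/n$ at length $m$. For patterns the loss is far greater.

\begin{theorem}\label{pattern}
There is an absolute constant $C$ with the following property. Let $m\ge2$ and $Cm\ln^2m\le n\le m^2/C$. Let $\alpha^*$ be the largest value of $a_m/m!$ over pattern-free codes with $a_n\ge n!/2$. Then
$$\frac1{20}\sqrt n\,\ln\frac nm\ \le\ \ln\frac1{\alpha^*}\ \le\ C\sqrt n\,\ln\frac nm .$$
\end{theorem}

We use the spread lemma. It originates in~\cite{alwz} and was sharpened in~\cite{fknp}, see also~\cite{mnsz}.

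\begin{proposition}\label{spread}
There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a non-empty family of subsets of a finite set $V$, each of size at most $m$, where $m\ge2$. Suppose that every $T\subseteq V$ lies in at most $\rho^{\#T}\#\mathcal F$ members. If the elements of $V$ are chosen independently, each with probability at least $C_0\rho\ln m$, then the chosen set includes a member of $\mathcal F$ with probability at least $0.9$.
\end{proposition}

The passage to a core below also follows~\cite{alwz}. The left-to-right search for the core is the greedy embedding described in~\cite{hk}.

\begin{proof}[Proof of Theorem~\ref{pattern}]
Taking $C$ large makes $m$ and $n/m$ large. Let $A\subseteq\mathbb S_m$ have density $\alpha\ge(m/n)^{\sqrt n/20}$. For the left inequality it is enough to show that more than half of $\mathbb S_n$ has a pattern from $A$.

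Let $V=[g]^2$ be a grid, with $g^2\ge n$. Let $\mathcal F$ consist of the sets of $m$ cells, in distinct rows and distinct columns, whose pattern lies in $A$. For large $g$ we have $\#\mathcal F\ge\frac\alpha2\binom{g^2}m$. Put $\Gamma=\sqrt{n/m}$ and $\rho=\Gamma m/g^2$. Choose a core $S\subseteq V$ maximising
$$\rho^{-\#S}\,\#\{F\in\mathcal F\mid S\subseteq F\},$$
and let $s=\#S$. At most $(m/g^2)^s\binom{g^2}m$ sets of size $m$ include $S$. Comparison with the empty core gives $\Gamma^s\le2/\alpha$, so $s\le\sqrt n/10+1\le\sqrt n/5$. The cells of $S$ lie in distinct rows and columns. By maximality, $\{F\setminus S\mid S\subseteq F\in\mathcal F\}$ satisfies the hypothesis of Proposition~\ref{spread}.

Take a Poisson process of intensity $1$ in $[0,\infty)\times[0,1]$. Its $n$ leftmost points form a uniform member of $\mathbb S_n$. Divide $[0,1]$ into $g$ rows of height at least $1/(2g)$, such that the rows meeting $S$ have height at least $1/(2s)$. Cut $g$ successive columns, each beginning with a part of width $n/(4g)$. If column $x$ has a cell $(x,y)\in S$, prolong it up to and including the next point in row $y$.

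Every cell of $S$ is now occupied. By the strong Markov property, the initial parts of the columns carry independent Poisson processes. These occupy the cells independently, each with probability at least
$$1-e^{-n/(8g^2)}\ge\frac n{16g^2}\ge C_0\rho\ln m,$$
where the last step holds for $C\ge256C_0^2$. So with probability at least $0.9$ all cells of some member of $\mathcal F$ are occupied. One point from each of them gives a pattern from $A$.

The expected number of points in all the columns is at most $n/4+2s^2\le n/3$. By Markov's inequality there are more than $n$ with probability at most $1/3$. Since $0.9-1/3>1/2$, the left inequality follows.

For the right inequality let $t=\lceil3\sqrt n\rceil$, so that $t\le m/2$, $m\le t^2$ and $t\le4\sqrt n$. Take the members of $\mathbb S_m$ which have an increasing subsequence of length $t$, and the members of $\mathbb S_n$ which have none. This code is pattern-free. The proportion of $\mathbb S_n$ left out is at most $\binom nt/t!\le(e^2/9)^t<1/2$.

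Its density at length $m$ is at least the probability that $m$ uniform points of the unit square put exactly one point in each diagonal cell of a $t\times t$ grid. This probability is
$$\frac{m!}{(m-t)!}\,t^{-2t}\Bigl(1-\frac1t\Bigr)^{m-t}\ge\Bigl(\frac m{2e^2t^2}\Bigr)^t,$$
which is at least $(m/(240n))^{4\sqrt n}$.
\end{proof}

\section{Open problems}
What are the best constants in Theorems~\ref{necessary} and~\ref{sufficient}? Can an exactly optimal substring-free code be found in polynomial time? Does Theorem~\ref{pattern} extend to $n\ge Cm$, and is there a criterion covering all parameter sequences of pattern-free codes?

\end{document}
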